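# Exact Convergence Rates of Sparse-Plus-Smooth Reconstruction for Piecewise-Smooth Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse-plus-smooth model reconstructs a 1D signal as a sum of two components. One is penalized by the measure norm of its $p$th derivative, and the other by the energy of its $q$th derivative, with $q>p$. Most piecewise-smooth signals do not fit this model: for $(p,q)=(1,2)$, a kink is neither sparse nor smooth. We determine what this mismatch costs. For $M$ noisy local averages or cosine coefficients, and for all $p<q$, we find the exact order of the best-tuned mean-square error, with no logarithmic gap. It is minimax if and only if $q=p+1$. Otherwise, it is $M^{-(5q-2)/(6q-2)}$ for $p=1$ and $M^{-(4p^2+2p)/(4p^2+4p-1)}$ for $p\ge2$. The standard pair $(1,2)$ is critical. It attains the rate $M^{-4/5}$ for only one scaling of its two parameters, and the optimally tuned reconstruction of a kink contains a staircase with at least a constant times $M^{1/5}$ steps.

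## 1 Introduction

Consider the recovery of a signal $f:[0,1]\to\mathbb R$ from $M$ noisy linear measurements $\mathbf y\approx\boldsymbol\nu(f)$. Quadratic regularization is accurate where $f$ is smooth, but blurs its jumps. Total-variation (TV) regularization preserves jumps, but turns slopes into staircases. To combine their advantages, Debarre, Aziznejad, and Unser [1] proposed the continuous-domain problem

$$
\min_{s_1,s_2}\Big\{\tfrac12\|\mathbf y-\boldsymbol\nu(s_1+s_2)\|_2^2+\lambda_1\|\mathrm D^p s_1\|_{\mathcal M}+\tfrac{\lambda_2}{2}\|\mathrm D^q s_2\|_{L_2}^2\Big\},\tag{1}
$$

which we state for derivative operators and a quadratic loss. Here, $\|\cdot\|_{\mathcal M}$ is the TV norm of a measure. Their representer theorem provides a solution in which $s_1$ is a spline of degree $p-1$ and $s_2$ is smooth. In their experiment with $(p,q)=(1,2)$, the reconstruction outperforms both single-penalty models and shows no staircasing.

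### 1.1 Composite Signals and Piecewise-Smooth Signals

The sum of a step function and a smooth function is a special kind of piecewise-smooth signal: its slopes agree on the two sides of every breakpoint. The signal $|x-1/2|$ has no such decomposition. The same restriction appears at every order, since the model provides for jumps in $\mathrm D^{p-1}f$ but not in $\mathrm D^pf,\dots,\mathrm D^{q-1}f$. We call the latter *kinks*.

Problem (1) can still be applied to signals with kinks, and must then share each kink between its two components. We ask how accurate the result is, and whether a suitable tuning makes it as accurate as if the kinks were absent.

### 1.2 Our Contribution

We answer this question for all integers $1\le p<q$. Without kinks, Problem (1) always attains the minimax rate $M^{-2q/(2q+1)}$. With kinks, it does so exactly when $q=p+1$, and we determine its rate in all other cases.

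The loss has a concrete source. A kink forces the sparse component to be active on a zone whose width grows with $\lambda_2/\lambda_1$, and the reconstruction fits noise throughout that zone. Decreasing $\lambda_2$ shrinks the zone but lets noise into the smooth component. Increasing $\lambda_1$ shrinks it but blunts the kink. We prove a lower bound that quantifies these effects for every tuning, and an upper bound that matches it at the best tuning.

### 1.3 Related Works

Additive decompositions were used against staircasing by Chambolle and Lions [2]. A discrete version of (1) was proposed for piecewise-smooth signals in [3]. Later work on the sparse-plus-smooth model includes general representer theorems [4] and the decoupling of the two components [5].

In statistics, the lava estimator [6] treats sums of sparse and dense vectors, and [7] treats additive components that depend on different covariates. The closest question is raised by Pein [8], who combines the fused lasso with a smoother and tests its robustness to a change of slope by simulation. We know of no previous determination of the rate of (1) in the presence of kinks.

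For the sparse penalty alone, Mammen and van de Geer [9] obtained the rate $M^{-2p/(2p+1)}$. They also showed that TV denoising behaves like isotonic regression where the signal is strictly monotone; see [10] for recent limit theory on flat regions. The isotonic behavior is what we find inside the active zone. Faster rates for spline signals are proved in [11, 12].

Our upper bound uses dual certificates [13] with a spatially varying margin, an idea from [12, 14]. We build them from a variational problem of the type studied by Fuller [15] and by Berkovitz and Pollard [16]. Compactness of the support is classical for such problems [16, 17], and we include a proof of the quantitative version that we need.

### 1.4 Outline

Section 2 describes the setting, and Section 3 states the main theorem. Sections 4 and 5 develop the lower and upper bounds. Section 6 treats the pair $(1,2)$ and compares (1) with single-penalty models. The longer proofs are in the appendix.

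## 2 Preliminaries

### 2.1 Native Spaces and Forward Model

We fix integers $1\le p<q$ and set $r=q-p$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$. The component $s_1$ ranges over the space $\mathcal M_p$ of functions on $(0,1)$ whose $p$th derivative is a finite measure. The component $s_2$ ranges over the Sobolev space $H^q(0,1)$.

The measurements are

$$
y_m=\langle\nu_m,f\rangle+\varepsilon\xi_m,\qquad \varepsilon=M^{-1/2},\qquad 1\le m\le M,
$$

where the $\nu_m$ are orthonormal and the $\xi_m$ are independent standard Gaussian variables. Let $P$ be the orthogonal projector onto $V=\operatorname{span}\{\nu_m\}$. We identify $\mathbb R^M$ with $V$ and write $y=Pf+\varepsilon\xi$.

We assume that $V$ is invariant under the reflection $x\mapsto1-x$ and that

$$
\|g-Pg\|\le C_0\,\varepsilon\,\|\mathrm Dg\|_{\mathcal M}\qquad\text{for all }g\in\mathcal M_1.\tag{2}
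$$

These assumptions hold for $\nu_m=\sqrt M\,\mathbf 1_{[(m-1)/M,\,m/M)}$, which amounts to observing $M$ local averages in noise of unit variance. They also hold for the first $M$ elements of the cosine basis, since the $m$th cosine coefficient of $g$ is $O(\|\mathrm Dg\|_{\mathcal M}/m)$.

By (2), $P$ is injective on polynomials of degree less than $q$ when $M$ is large. Problem (1) then has solutions, by the compactness argument of [1, Theorem 1]. As they need not be unique, we define the risk of the tuning $\lambda=(\lambda_1,\lambda_2)$ as

$$
\mathcal R(f,\lambda)=\mathbb E\sup_{(s_1,s_2)\text{ solves }(1)}\|s_1+s_2-f\|^2 .
$$

Probabilities and expectations that involve all solutions are understood as outer ones.

### 2.2 Signal Classes

**Definition 1 (Piecewise-smooth signals).** Fix $A\ge2$ and $0<\Delta\le1/2$. The class $\mathcal F$ consists of the signals

$$
f(x)=g(x)+\sum_{k=1}^K\sum_{j=p-1}^{q-1}a_{k,j}\frac{(x-x_k)_+^j}{j!},\tag{3}
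$$

where $K\ge0$, $\|\mathrm D^qg\|\le A$, $|a_{k,j}|\le A$, and the points $0<x_1<\dots<x_K<1$ are at least $\Delta$ apart from each other and from $0$ and $1$. The subclass $\mathcal F_0$ of signals without kinks is defined by $a_{k,j}=0$ for $j\ge p$.

Every element of $\mathcal M_p$ that is $H^q$ between finitely many breakpoints belongs to $\mathcal F$ for some $A$ and $\Delta$. Our lower bound uses the single signal

$$
f_\star(x)=\operatorname{sign}(x-\tfrac12)\,(x-\tfrac12)^p/p!\ \in\mathcal F,
$$

which is $|x-1/2|$ when $p=1$.

Throughout, the positive constants $c$ and $C$ depend only on $p,q,A,\Delta,C_0$, and $M$ exceeds such a constant. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.3 Optimality Conditions

**Proposition 1 (Dual variable and stability).** Let $(s_1,s_2)$ solve (1), with residual $\rho=y-P(s_1+s_2)$. There is a continuous function $\eta$ with $|\eta|\le1$ and $\mathrm D^ps_1=\eta\,|\mathrm D^ps_1|$ such that

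$$
\langle\rho,g\rangle=\lambda_1\int\eta\,\mathrm d(\mathrm D^pg)\quad(g\in\mathcal M_p),\qquad
\langle\rho,g\rangle=\lambda_2\langle\mathrm D^qs_2,\mathrm D^qg\rangle\quad(g\in H^q).\tag{4}
$$

In particular, with $z=\mathrm D^ps_2$,

$$
(-1)^p\lambda_1\eta^{(p)}=\rho,\qquad(-1)^r\lambda_2z^{(2r)}=\lambda_1\eta.\tag{5}
$$

If tildes denote the corresponding objects for data $\tilde y$ and the same tuning, then

$$
\langle\rho-\tilde\rho,y-\tilde y\rangle=\|\rho-\tilde\rho\|^2+\lambda_2\|\mathrm D^q(s_2-\tilde s_2)\|^2+\lambda_1\int(1-\eta\tilde\eta)\,\mathrm d\big(|\mathrm D^ps_1|+|\mathrm D^p\tilde s_1|\big).\tag{6}
$$

*Proof.* Optimality in $s_1$ means that $\langle\rho,g\rangle\le\lambda_1\|\mathrm D^pg\|_{\mathcal M}$ for all $g$, with equality at $s_1$. Set $\eta(t)=\lambda_1^{-1}\langle\rho,(\cdot-t)_+^{p-1}/(p-1)!\rangle$. Then $|\eta|\le1$, Taylor's formula gives the first identity in (4), and the equality case gives $\mathrm D^ps_1=\eta|\mathrm D^ps_1|$. The second identity in (4) is optimality in $s_2$, and (5) follows from (4). To obtain (6), write $y=\rho+P(s_1+s_2)$, do the same for $\tilde y$, and apply (4). ∎

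### 2.4 Probabilistic Tools

Let $H(u,\mathcal K)$ be the logarithm of the covering number of $\mathcal K\subset L_2$ at radius $u$. We use four standard results.

- **(G1)** If $F$ is 1-Lipschitz, each tail of $F(\xi)-\mathbb EF(\xi)$ beyond $t$ has probability at most $\exp(-t^2/2)$ [18].
- **(G2)** For $\mathcal A,\mathcal B\subset V$, one has $\mathbb P(\xi\in\mathcal A)\,\mathbb P(\xi\in\mathcal B)\le\exp(-\operatorname{dist}(\mathcal A,\mathcal B)^2/4)$ [19].
- **(G3)** If $\mathcal K$ contains $0$ and lies in the centered ball of radius $t$, then $\mathbb E\sup_{g\in\mathcal K}|\langle\xi,g\rangle|\le C\int_0^t\sqrt{H(u,\mathcal K)}\,\mathrm du$ [20].
- **(G4)** The $k$-fold primitives from $0$ of the measures of norm at most $1$ on $(0,\beta)$ have entropy at most $C_k(\beta^{k-1/2}/u)^{1/k}$ in $L_2(0,\beta)$ [9, 21].

## 3 Exact Convergence Rate

The minimax risk over both $\mathcal F_0$ and $\mathcal F$ has the classical order $M^{-2q/(2q+1)}$. Indeed, both classes contain a Sobolev ball, for which no estimator does better even with the full white-noise observation [22]. Conversely, their entropy modulo polynomials is $O(u^{-1/q})$, so nonconvex least squares over the class attains this rate, by [23] and (2).

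Our main result gives the rate of the convex problem (1). Define

$$
\theta_\star=\max\Big\{\frac{q}{2q(2p+1)-2p^2},\ \frac{2p-1}{4p^2+4p-1}\Big\},\qquad
\theta=\max\Big\{\theta_\star,\ \frac1{2q+1}\Big\}.\tag{7}
$$

**Theorem 1 (Exact rate).** For all integers $1\le p<q$,

$$
\inf_{\lambda_1,\lambda_2>0}\ \sup_{f\in\mathcal F}\mathcal R(f,\lambda)\asymp M^{\theta-1}=
\begin{cases}
M^{-\frac{2q}{2q+1}},&q=p+1,\\[3pt]
M^{-\frac{5q-2}{6q-2}},&p=1,\ q\ge3,\\[3pt]
M^{-\frac{4p^2+2p}{4p^2+4p-1}},&p\ge2,\ q\ge p+2.
\end{cases}
$$

This rate is attained by the tuning

$$
\lambda_1=M^{-2p(1-\theta)/(2p+1)},\qquad\lambda_2=M^{-2q\theta},\tag{8}
$$

and is minimax if and only if $q=p+1$. Over the subclass $\mathcal F_0$, the best-tuned rate is $M^{-2q/(2q+1)}$ for all $p<q$.

The proof is given in Appendix C. To check the three cases, note that the reciprocals of the fractions in (7) are

$$
4p+2-\frac{2p^2}{q},\qquad 2p+3+\frac2{2p-1},\qquad 2q+1.
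$$

The first increases with $q$. It equals $2p+4-2/(p+1)$ at $q=p+1$ and $2p+6-8/(p+2)$ at $q=p+2$, and it stays below $6$ when $p=1$. The three cases follow, as does the bound $\theta\le1/(2p+3)$.

## 4 Lower Bound at a Kink

### 4.1 Length Scales

We associate five lengths with the noise level and the tuning.

| Length | Interpretation |
|---|---|
| $h=\lambda_2^{1/(2q)}$ | bandwidth of the smooth component |
| $\ell=(M\lambda_1^2)^{1/(2p-1)}$ | scale above which the sparse component admits noise |
| $w=\lambda_1^{1/(2p)}$ | width over which the sparse penalty blunts a kink |
| $\Lambda=(\lambda_2/\lambda_1)^{1/(2r)}$ | width of the active zone around a kink |
| $d=M^{-1/(2p+1)}$ | scale at which noise is fitted in that zone |

They satisfy

$$
\varepsilon=d^{p+1/2},\qquad\lambda_1=w^{2p}=\varepsilon\ell^{p-1/2},\qquad h^{2q}=w^{2p}\Lambda^{2r}.\tag{9}
$$

**Theorem 2 (Lower bound for every tuning).** Let $f=f_\star$, let $\lambda_1,\lambda_2>0$ be arbitrary, and set

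$$
N=\min\Big\{\frac1d,\ \ \frac1\ell+\frac1h+M\min(w,h)^{2p+1}+\frac\Lambda d\Big\}.\tag{10}
$$

With probability at least $1-C\exp(-cN)$, every solution of (1) satisfies $\|s_1+s_2-f_\star\|^2\ge cN/M$.

The proof is given in Appendix A. The last term of (10) couples the two penalties. It rests on the following fact, which holds for arbitrary data.

**Proposition 2 (Active zone).** Let $0<b\le\min(\Lambda,1)/2$, and split $J=[\frac12-b,\frac12+b]$ into $64r^2$ equal intervals. For every solution of (1), the function $\mathrm D^p(f_\star-s_2)$ has constant sign and modulus at least $1/2$ in the interior of one of these intervals.

*Proof.* By (5), $z=\mathrm D^ps_2$ satisfies $|z^{(2r)}|\le\Lambda^{-2r}$. On $J$, it is therefore within $1/8$ of its Taylor polynomial $\varpi$ of degree $2r-1$ at $1/2$. Let $m=\max_J|\varpi|$. Markov's polynomial inequality gives $|\varpi'|\le4r^2m/b$, so $\varpi$ oscillates by at most $m/8$ on each interval.

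Recall that $\mathrm D^pf_\star=\operatorname{sign}(\cdot-\frac12)$. If $m\ge2$, then $|\varpi|\ge7/4$ on an interval where the maximum is attained, and this interval works. If $m<2$, choose a central interval on which $|\mathrm D^pf_\star-\varpi(1/2)|\ge1$. There, $|\mathrm D^pf_\star-z|\ge1-1/4-1/8$. In both cases, the sign is constant by continuity. ∎

### 4.2 Balancing the Error Terms

**Proposition 3 (Optimal balance).** For $T>0$, the inequalities

$$
1/\ell\le T,\qquad1/h\le T,\qquad Mw^{2p+1}\le T,\qquad\Lambda/d\le T\tag{11}
$$

hold for some tuning if and only if $T\ge M^{\theta_\star}$. In that case, they hold for $h=1/T$ and $w=dT^{1/(2p+1)}$. Moreover, $N\ge M^{\theta_\star}$ for every tuning.

*Proof.* Increasing $w$ increases $\ell$ and decreases $\Lambda$, while decreasing $h$ decreases $\Lambda$. It thus suffices to consider the stated extreme values of $h$ and $w$. By (9), the fourth and first inequalities then become

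$$
T^{2q+2r+2p/(2p+1)}\ge M^{2q/(2p+1)},\qquad T^{2p-1+4p/(2p+1)}\ge M^{(2p-1)/(2p+1)}.
$$

Together, they say that $T\ge M^{\theta_\star}$.

If $w\le h$, we apply this equivalence with $T$ equal to the sum in (10). If $w>h$, that sum is at least $1/h+Mh^{2p+1}\ge M^{1/(2p+2)}\ge M^{\theta_\star}$. Finally, $1/d\ge M^{\theta_\star}$. ∎

**Remark 1.** The parameters in [1] are selected by a grid search that uses the ground truth. This does not circumvent the lower bound. By a union bound, with probability tending to one, the squared error at $f_\star$ is at least $cM^{\theta_\star-1}$ simultaneously over any deterministic grid of at most $\exp(c'M^{\theta_\star})$ tunings, for a small constant $c'>0$.

## 5 Upper Bound

### 5.1 Approximate Certificates

To bound the risk, it suffices to find a decomposition of $f$ that nearly satisfies the optimality conditions. The margin $1-|\eta_0|$ of its dual variable $\eta_0$ then limits how much noise the sparse component can fit.

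**Proposition 4 (Risk bound from a certificate).** Let $T\le M^{1/3}$ be sufficiently large, $\tau^2=T/M$, $\lambda_2=T^{-2q}$, and $\alpha=2/(2p-1)$. Let $f=f_1+f_2$ with $f_1\in\mathcal M_p$ and $f_2\in H^q$. Let $\zeta\in H^q$ have compact support in $(0,1)$, and set

$$
\eta_0=(-1)^r\mathrm D^r\zeta,\qquad S=\|\mathrm D^pf_1\|_{\mathcal M}-\int\eta_0\,\mathrm d(\mathrm D^pf_1).
$$

Suppose that a step function $\omega$ with at most $C_1T$ pieces satisfies

$$
\frac{\tau^2}{C_1\lambda_1}\le\omega\le1-|\eta_0|\ \text{ everywhere},\qquad\int_0^1\omega^{-\alpha}\le C_1T\ell,\tag{12}
$$

and that

$$
\lambda_1S+\lambda_1^2\|\mathrm D^p\eta_0\|^2+\lambda_2^{-1}\|\lambda_1\zeta-\lambda_2\mathrm D^qf_2\|^2\le C_1\tau^2.\tag{13}
$$

Then $\mathcal R(f,\lambda)\le C\tau^2$. Moreover, all solutions have squared error at most $C\tau^2$ with probability at least $1-\exp(-T)$. Here, the constants also depend on $C_1$.

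The proof is given in Appendix B.

### 5.2 Splitting of a Breakpoint

At the scale $\Lambda$, the two penalties have equal weight. We obtain the decomposition of a breakpoint by minimizing their sum at this scale. We use the convention $\operatorname{sign}0=0$.

**Proposition 5 (Profile of a breakpoint).** Let $\phi(x)=\sum_{j<r}c_jx_+^j/j!$ with $|c_j|\le A$. There is $z\in W^{2r,\infty}_{\rm loc}(\mathbb R)$ such that $\psi=\phi-z$ has the following properties.

1. It vanishes outside $[-R,R]$ for a constant $R\ge1$, and $|\psi|+|\psi'|\le C$ away from $0$.
2. One has $(-1)^rz^{(2r)}=\operatorname{sign}\psi$ almost everywhere.
3. Let $x^*\ge0$ be the smallest number beyond which $\psi$ vanishes, and let $Z=\{x\in(0,x^*]:\psi(x)=0\}$. For $0<l\le1/2$, the $l$-neighborhood of $Z$ has measure at most $Cl\log(1/l)$. The analogous statement holds on the negative half-line.

*Proof.* Minimize $\int_{\mathbb R}\big(|\phi-z|+\frac12|z^{(r)}|^2\big)$ over $H^r_{\rm loc}(\mathbb R)$. A smooth cutoff of $\phi$ near $0$ shows that the infimum is at most $C$. Sublevel sets are bounded in $H^r_{\rm loc}$, so a minimizer $z$ exists by lower semicontinuity. Compactly supported variations give $|z^{(2r)}|\le1$, and $(-1)^rz^{(2r)}=\operatorname{sign}\psi$ on $\{x\ne0:\psi(x)\ne0\}$.

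For $t>0$, set

$$
E(t)=\int_t^\infty\big(|\psi|+\tfrac12|\psi^{(r)}|^2\big),\qquad m(t)=\max_{0\le j<r}|\psi^{(j)}(t)|^{1/(2r-j)}.
$$

We claim that

$$
c\,m(t)^{2r+1}\le E(t)-E(t+m(t))\le E(t)\le C\,m(t)^{2r+1}.\tag{14}
$$

Since $\phi^{(r)}=0$ on $(0,\infty)$, the function $\psi$ minimizes the energy on $(t,\infty)$ given its derivatives of order less than $r$ at $t$. If $m(t)=0$, continuation by zero gives $E(t)=0$.

Otherwise, the rescaling $\psi\mapsto m(t)^{-2r}\psi(t+m(t)\,\cdot)$ reduces the claim to $m(t)=1$. The upper bound follows by comparison with a Hermite polynomial that joins these derivatives to zero over a unit interval. The lower bound follows from

$$
\max_{j<r}|\psi^{(j)}(t)|\le C\big(\|\psi\|_{L_1(t,t+1)}+\|\psi^{(r)}\|_{L_2(t,t+1)}\big).
$$

Along the sequence $t_0=t$, $t_{i+1}=t_i+m(t_i)$, inequality (14) makes $E(t_i)$ decay geometrically and gives $\sum_im(t_i)\le Cm(t)$. Hence

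$$
x^*\le t+Cm(t).\tag{15}
$$

Since $m(t)\le C$ by (14), we obtain $x^*\le R$. The negative half-line is treated identically. Integrating $|\psi^{(2r)}|\le1$ from $\pm R$ completes item 1.

Suppose that $[t,t+l]\subset(0,\infty)$ contains $2r$ zeros of $\psi$. By Rolle's theorem, each derivative of order $j<2r$ vanishes somewhere in this interval, so $|\psi^{(j)}|\le l^{2r-j}$ there. Then (15) gives $x^*-t\le Cl$. Each shell $\{x>0:2^{-i}<x^*-x\le2^{1-i}\}$ therefore contains at most $C$ zeros. This proves item 3. It also shows that $Z$ is countable, which completes item 2. ∎

## 6 Consequences

### 6.1 The Critical Pair

For $(p,q)=(1,2)$, the exponents $\theta_\star$ and $1/(2q+1)$ both equal $1/5$. This leaves no freedom in the scaling of the parameters.

**Corollary 1 (Unique scaling and staircasing).** Let $(p,q)=(1,2)$ and $f_\star(x)=|x-1/2|$.

1. The tuning $\lambda_1=M^{-8/15}$, $\lambda_2=M^{-4/5}$ attains the minimax rate $M^{-4/5}$ over $\mathcal F$. Any sequence of tunings with $\mathcal R(f_\star,\lambda)=O(M^{-4/5})$ agrees with it up to bounded factors.
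2. At this tuning, with probability tending to one, every solution for $f_\star$ with a piecewise-constant $s_1$ has at least $cM^{1/5}$ jumps within distance $M^{-2/15}$ of the kink.

*Proof.* The stated tuning is (8). Conversely, a risk of order $M^{-4/5}$ forces $N=O(M^{1/5})$ by Theorem 2. Hence

$$
1/h=O(M^{1/5}),\qquad w=O(M^{-4/15}),\qquad \Lambda=h^2/w=O(M^{-2/15}).
$$

The first two bounds imply that $h^2/w$ is at least a constant times $M^{-2/15}$. All three are thus tight, which proves item 1.

For item 2, take the interval given by Proposition 2 with $b=\Lambda/2$. On any subinterval of length $l$ where $s_1$ is constant, the error is monotone with slope at least $1/2$ in modulus. Its squared norm there is at least $l^3/48$. If $s_1$ has $K_1$ jumps in the interval, the total squared error is therefore at least $c\Lambda^3/(K_1+1)^2$. By Proposition 4 and Appendix C, it is at most $CM^{-4/5}$ with probability tending to one. This gives $K_1\ge cM^{1/5}$. ∎

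This is consistent with the experiment in [1], whose ground truth has no kink.

### 6.2 Comparison with Single-Penalty Models

For the sparse-only model, Case 4 of Appendix A applies with $s_2=0$ and $N=1/d$. Its risk at $f_\star$ is thus at least $cM^{-2p/(2p+1)}$ for every tuning.

The smooth-only solution, together with $s_1=0$, solves (1) whenever $\lambda_1\ge\|y\|$. Letting $\lambda_1\to\infty$ in Theorem 2 shows that its risk at $f_\star$ is at least $cM^{-(2p+1)/(2p+2)}$.

Since $\theta\le1/(2p+3)$, the composite model improves on both by a power of $M$, even when it is not minimax. The table lists the exponents of $1/M$.

| $(p,q)$ | Sparse only, at best | Smooth only, at best | Composite | Minimax |
|---|---|---|---|---|
| $(1,2)$ | $2/3$ | $3/4$ | $4/5$ | $4/5$ |
| $(1,3)$ | $2/3$ | $3/4$ | $13/16$ | $6/7$ |
| $(1,q)$, $q\to\infty$ | $2/3$ | $3/4$ | $\to5/6$ | $\to1$ |
| $(2,3)$ | $4/5$ | $5/6$ | $6/7$ | $6/7$ |
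| $(2,4)$ | $4/5$ | $5/6$ | $20/23$ | $8/9$ |

## 7 Conclusion

We have determined the best-tuned rate of sparse-plus-smooth reconstruction for piecewise-smooth signals, for all derivative orders $p<q$. The model absorbs kinks at no cost in rate when the two orders are consecutive, and loses a power of $M$ otherwise. The pair $(\mathrm D,\mathrm D^2)$ lies exactly at the threshold, so that a single kink fixes the scaling of both parameters. The analysis covers orthonormal measurements that satisfy (2). It does not address ill-conditioned forward models such as deconvolution.

## Appendix

### A. Proof of Theorem 2

Write $e=s_1+s_2-f_\star$, so that $\rho=\varepsilon\xi-Pe$. By enlarging $C$, we may assume that $N$ exceeds any given constant. At least one of the four summands in (10) is at least $N/4$, and we treat each in turn. In each case, $\gamma$ and then $\kappa$ are small constants.

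**Test Space for Cases 1 and 2**

Let $n=\lfloor\gamma N\rfloor\le M^{1/3}$. Let $U$ be spanned by copies of a fixed smooth bump, rescaled to the $n$ intervals of a uniform partition of $[0,1]$. For $g\in U$ and $k\le q$, we have $\|\mathrm D^kg\|\le Cn^k\|g\|$. By (2), $\|Pg\|\ge\|g\|/2$. Thus, $PU$ has dimension $n$ and

$$
\|\mathrm D^kg\|\le Cn^k\|Pg\|\qquad(g\in U).\tag{16}
$$

Let $\Pi$ be the orthogonal projector onto $PU$. Bounding the Gaussian density by its maximum shows that any ball of radius $\sqrt n/2$ in $PU$ has Gaussian measure at most $(\mathrm e/4)^{n/2}$.

**Case 1: $1/\ell\ge N/4$**

By (4), (9), and (16),

$$
\|\Pi\rho\|\le C\lambda_1n^p=C\varepsilon\sqrt n\,(n\ell)^{p-1/2}\le\varepsilon\sqrt n/4
$$

for small $\gamma$. Hence $\|e\|\ge\varepsilon\|\Pi\xi\|-\varepsilon\sqrt n/4\ge\varepsilon\sqrt n/4$, except with probability $(\mathrm e/4)^{n/2}$.

**Case 2: $1/h\ge N/4$**

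Consider two data with $y-\tilde y=Pg$, where $g\in U$. Let $t=\langle\rho-\tilde\rho,g\rangle$, which is the left-hand side of (6). By (4) and (6),

$$
t=\lambda_2\langle\mathrm D^q(s_2-\tilde s_2),\mathrm D^qg\rangle\le\sqrt{t\lambda_2}\,\|\mathrm D^qg\|.
$$

Therefore, $\|\rho-\tilde\rho\|^2\le t\le C(nh)^{2q}\|y-\tilde y\|^2\le\|y-\tilde y\|^2/4$ for small $\gamma$. It follows that $\|Pe-P\tilde e\|\ge\varepsilon\|\xi-\tilde\xi\|/2$.

By (6), $Pe$ is a continuous function of $\xi$. We have shown that every section of the event $\{\|Pe\|\le\varepsilon\sqrt n/8\}$ parallel to $PU$ has diameter at most $\sqrt n/2$. By Fubini's theorem, this event has probability at most $(\mathrm e/4)^{n/2}$.

**Case 3: $M\min(w,h)^{2p+1}\ge N/4$**

We show that an overly accurate solution must break the symmetry of $f_\star$, and that this is improbable. Define $b$ by $Mb^{2p+1}=N/4$. Then $b<1/2$, $\lambda_1\ge b^{2p}$, and $\lambda_2\ge b^{2q}$. Let $J$ and $J_0$ be the intervals centered at $1/2$ with half-lengths $b$ and $\gamma b$, where $\gamma=1/(16p^2)$.

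The variable $\sup_{x\in J}|\int_{1/2}^x\xi|$ is $\sqrt b$-Lipschitz and has mean at most $C\sqrt b$ by (G3). By (G1), it is at most $\kappa b^{p+1}/\varepsilon$, except with probability $C\exp(-cN)$. Assume this bound, and suppose that a solution satisfies $\|e\|\le\kappa b^{p+1/2}$. Then

$$
\Big|\int_{1/2}^x\rho\Big|\le2\kappa b^{p+1}\qquad(x\in J).\tag{17}
$$

By (5) and (17), $\eta$ is within $2\kappa$ of a polynomial of degree less than $p$ on $J$. For $\kappa\le1/16$, this polynomial is bounded by $2$, so its derivative is bounded by $2p^2/b$. The oscillation of $\eta$ on $J_0$ is therefore at most $4\kappa+4p^2\gamma\le1/2$.

Next, fix $\Theta_0\in C_c^\infty(-\gamma,\gamma)$ with $\Theta_0^{(2q-p-1)}(0)=1$. Set $\Theta(x)=b^{2q-p-1}\Theta_0((x-\frac12)/b)$ and $\chi=\Theta^{(2q)}$. Since $\mathrm D^{p+1}f_\star=2\delta_{1/2}$, we have $|\langle f_\star,\chi\rangle|=2$. We also have $|\langle e,\chi\rangle|\le C\kappa$ and, by (4) and (17),

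$$
|\langle s_2,\chi\rangle|=\lambda_2^{-1}|\langle\rho,\Theta\rangle|\le2\kappa b^{p+1-2q}\|\Theta'\|_{L_1}\le C\kappa.
$$

For small $\kappa$, this forces $|\langle s_1,\chi\rangle|\ge1$. As $\|\Theta^{(2q-p)}\|_\infty\le C/b$, we obtain

$$
|\mathrm D^ps_1|(J_0)\ge cb.\tag{18}
$$

In particular, $|\eta|=1$ somewhere in $J_0$. Hence either $\eta\ge1/2$ or $\eta\le-1/2$ throughout $J_0$.

Let $\mathcal A_\pm$ be the set of $\xi$ for which some solution satisfies (18) and $\pm\eta\ge1/2$ on $J_0$. The isometry $g\mapsto(-1)^{p+1}g(1-\cdot)$ preserves $f_\star$, $V$, and both penalties, and it replaces $\eta$ by $-\eta(1-\cdot)$. It thus exchanges $\mathcal A_+$ and $\mathcal A_-$, which consequently have the same probability.

For $\xi\in\mathcal A_+$ and $\tilde\xi\in\mathcal A_-$, identity (6) gives

$$
c\lambda_1b\le\langle\rho-\tilde\rho,y-\tilde y\rangle-\|\rho-\tilde\rho\|^2\le\tfrac14\varepsilon^2\|\xi-\tilde\xi\|^2 .
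$$

Thus, $\operatorname{dist}(\mathcal A_+,\mathcal A_-)^2\ge cN$, and (G2) yields $\mathbb P(\xi\in\mathcal A_\pm)\le\exp(-cN)$. Except with probability $C\exp(-cN)$, all solutions therefore satisfy $\|e\|^2>\kappa^2N/(4M)$.

**Case 4: $\Lambda/d\ge N/4$**

Apply Proposition 2 with $b=dN/8$. Fix one of its $64r^2$ deterministic intervals, and choose in it $n\ge cN$ disjoint cells $I_1,\dots,I_n$ of length $d$.

In each cell, mark the $p+1$ points that divide it into $p+2$ equal parts, and surround each by a window of half-length $\gamma d$. For a vector $\mathbf t$ with one point in each window of $I_j$, let $B_{j,\mathbf t}$ be the B-spline of degree $p-1$ with knots $\mathbf t$ and unit $L_2$ norm. Set

$$
X_j=\inf_{\mathbf t}|\langle\xi,B_{j,\mathbf t}\rangle|.
$$

Let $\mathbf t^0$ be the vector of window centers. Since $\|\mathrm DB_{j,\mathbf t^0}\|_{\mathcal M}\le Cd^{-1/2}$, assumption (2) gives $\|PB_{j,\mathbf t^0}\|\ge1/2$. Hence $|\langle\xi,B_{j,\mathbf t^0}\rangle|\ge1/4$ with probability at least $0.6$. Moreover, $\|B_{j,\mathbf t}-B_{j,\mathbf t'}\|\le C(|\mathbf t-\mathbf t'|/d)^{1/2}$, so (G3) gives

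$$
\mathbb E\sup_{\mathbf t}|\langle\xi,B_{j,\mathbf t}-B_{j,\mathbf t^0}\rangle|\le C\sqrt\gamma.
$$

We fix $\gamma$ so small that $\mathbb P(X_j\ge1/8)\ge1/2$.

Suppose now that a solution satisfies $\mathrm D^p(f_\star-s_2)\ge1/2$ in the fixed interval; the opposite sign is symmetric. Consider a cell with $\|e\|_{L_2(I_j)}\le\kappa\varepsilon$. Each of its windows supports a smooth $\varphi\ge0$ with unit integral and $\|\mathrm D^p\varphi\|\le C_\gamma d^{-p-1/2}=C_\gamma/\varepsilon$. For small $\kappa\le1/8$,

$$
\int\varphi\,\mathrm d(\mathrm D^ps_1)\ge\tfrac12-C_\gamma\kappa>0 .
$$

Each window therefore contains a point where $\eta=1$. Let $\mathbf t$ consist of these points. The measure $\mathrm D^pB_{j,\mathbf t}$ is carried by $\mathbf t$ and has integral zero, so (4) gives $\langle\rho,B_{j,\mathbf t}\rangle=0$. Consequently, $\|Pe\|_{L_2(I_j)}\ge\varepsilon X_j$.

Summing over all cells, including those with $\|e\|_{L_2(I_j)}>\kappa\varepsilon$, we obtain

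$$
2\|e\|^2\ge\|e\|^2+\|Pe\|^2\ge\varepsilon^2G^2,\qquad G=\Big(\sum_{j=1}^n\min(\kappa,X_j)^2\Big)^{1/2}.
$$

Since the cells are disjoint, $G$ is a 1-Lipschitz function of $\xi$. Also, $\mathbb EG\ge n^{-1/2}\sum_j\mathbb E\min(\kappa,X_j)\ge\kappa\sqrt n/2$. By (G1), $G\ge\kappa\sqrt n/4$ except with probability $\exp(-cN)$. A union bound over the $64r^2$ intervals completes the proof. ∎

### B. Proof of Proposition 4

For a pair $(e_1,e_2)\in\mathcal M_p\times H^q$, set $e=e_1+e_2$ and

$$
Q=\|Pe\|^2+\lambda_1\int\omega\,\mathrm d|\mathrm D^pe_1|+\lambda_2\|\mathrm D^qe_2\|^2 .
$$

We bound $Q$ for $e_i=s_i-f_i$, where $(s_1,s_2)$ is any solution.

**Basic Inequality**

By (4),

$$
\varepsilon\langle\xi,e\rangle-\|Pe\|^2=\langle\rho,e\rangle\ge\lambda_1\big(\|\mathrm D^ps_1\|_{\mathcal M}-\|\mathrm D^pf_1\|_{\mathcal M}\big)+\lambda_2\langle\mathrm D^qs_2,\mathrm D^qe_2\rangle .
$$

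The condition $\omega\le1-|\eta_0|$ gives $\int\omega\,\mathrm d|\mathrm D^pf_1|\le S$, and hence

$$
\|\mathrm D^ps_1\|_{\mathcal M}-\|\mathrm D^pf_1\|_{\mathcal M}\ge\int\omega\,\mathrm d|\mathrm D^pe_1|+\int\eta_0\,\mathrm d(\mathrm D^pe_1)-2S .
$$

Integration by parts gives $\int\eta_0\,\mathrm d(\mathrm D^pe_1)=(-1)^p\langle\mathrm D^p\eta_0,e\rangle-\langle\zeta,\mathrm D^qe_2\rangle$. Combining these relations with (13), we get

$$
Q\le\varepsilon\langle\xi,e\rangle+C\tau^2+C\tau\|e\|+C\tau\sqrt Q.\tag{19}
$$

**Unobserved Part of the Error**

Split $[0,1]$ into $\lceil T\rceil$ equal intervals. On each interval $I$, write $e$ as a polynomial $\varpi$ of degree less than $q$ plus the Taylor remainders of $e_1$ and $e_2$. The inverse inequality $\|\varpi'\|_{L_1(I)}\le C\sqrt T\|\varpi\|_{L_2(I)}$ yields

$$
|\mathrm De|(I)\le C\big(\sqrt T\|e\|_{L_2(I)}+|\mathrm D^pe_1|(I)+T^{1/2-q}\|\mathrm D^qe_2\|_{L_2(I)}\big).
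$$

We sum over $I$ and use the lower bound on $\omega$ to obtain $\|\mathrm De\|_{\mathcal M}\le C(T\|e\|+Q/\tau^2+T\sqrt Q)$. Since $\varepsilon T\le M^{-1/6}$, assumption (2) implies that

$$
\|e\|\le C\sqrt Q+\frac{CQ}{\tau\sqrt T}.\tag{20}
$$

For large $T$, inequalities (19) and (20) give

$$
\tfrac34Q\le\varepsilon\langle\xi,e\rangle+C\tau^2.\tag{21}
$$

**Noise Term**

Let $W(t)$ be the supremum of $\varepsilon\langle\xi,e\rangle$ over all pairs with $Q\le t^2$, and let $\beta=\int\omega^{-\alpha}$. Dilate each piece of $\omega$ by the factor $\omega^{-\alpha}$, and rescale amplitudes so as to obtain an isometry from $L_2(0,1)$ onto $L_2(0,\beta)$. Inside each piece, this multiplies the measure norm of the $p$th derivative by $\omega^{\alpha(p-1/2)}=\omega$.

Up to a piecewise polynomial, the image of $e_1$ is thus the $p$-fold primitive of a measure of norm at most $t^2/\lambda_1$ on $(0,\beta)$. Up to a polynomial, $e_2$ is the $q$-fold primitive of a measure of norm at most $tT^q$ on $(0,1)$.

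Let $\Pi$ project onto the image under $P$ of the piecewise polynomials of degree less than $q$ on the pieces of $\omega$. Its rank is at most $CT$, so $\Pi Pe$ contributes at most $C\varepsilon t\sqrt T$ to $\mathbb EW(t)$. The vectors $Pe-\Pi Pe$ have norm at most $t$. By (G4), their entropy at radius $u$ is at most

$$
C\Big(\frac{t^2\beta^{p-1/2}}{\lambda_1u}\Big)^{1/p}+CT\Big(\frac tu\Big)^{1/q}.
$$

By (9) and (12), $\beta^{p-1/2}/\lambda_1\le CT^p/\tau$. Hence (G3) gives

$$
\mathbb EW(t)\le C\tau t\big(1+(t/\tau)^{1/(2p)}\big)\le t^2/4\qquad\text{for }t\ge C_2\tau,
$$

where $C_2$ is a large constant. Since $W(t)$ is $\varepsilon t$-Lipschitz in $\xi$, (G1) shows that $W(t)\le t^2/2$ except with probability $\exp(-Mt^2/32)$.

The functional $Q$ is convex and vanishes at $0$. When $W(t)\le t^2/2$, scaling a pair with $Q>t^2$ by $t^2/Q$ therefore shows that $\varepsilon\langle\xi,e\rangle\le Q/2$. For large $C_2$, this contradicts (21). Thus,

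$$
\mathbb P\big(Q>t^2\text{ for some solution}\big)\le\exp(-Mt^2/32)\qquad(t\ge C_2\tau).
$$

Together with (20), this tail bound proves both assertions. ∎

### C. Proof of Theorem 1

**Lower Bound**

Theorem 2 and Proposition 3 give $\mathcal R(f_\star,\lambda)\ge cM^{\theta_\star-1}$ for every tuning. The minimax bound recalled in Section 3 gives $\sup_{f\in\mathcal F_0}\mathcal R(f,\lambda)\ge cM^{-2q/(2q+1)}$. Together, they prove both lower bounds.

**Choice of Scales**

Let $T=M^\theta$ and $\tau^2=T/M$. The tuning (8) is the one in Proposition 3, so

$$
\lambda_1w=\tau^2,\qquad\lambda_2=T^{-2q}\le\tau^2,\qquad\Lambda\le Td,\qquad T\ell\ge1.\tag{22}
$$

Since $\theta\le1/(2p+3)$, both $\Lambda$ and $\kappa:=w/\Lambda=(w/h)^{q/r}$ tend to zero. Let $f$ be as in (3). We construct the objects required by Proposition 4.

**Certificate for One Breakpoint**

Fix $k$, and apply Proposition 5 with $c_j=a_{k,p+j}\Lambda^j$ to obtain $z_k$ and $\psi_k$. We modify $\operatorname{sign}\psi_k$ in three steps.

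First, we smooth it. Let $l=\kappa^{3/4}$. On the positive half-line, multiply $(1-\kappa)\operatorname{sign}\psi_k$ by two smooth cutoffs with values in $[0,1]$:

- one vanishes on $[0,\kappa]$, equals $1$ beyond $2\kappa$, and has $j$th derivative $O(\kappa^{-j})$;
- the other vanishes within distance $l$ of $Z$, equals $1$ beyond distance $3l$, and has $j$th derivative $O(l^{-j})$.

Do the same on the negative half-line, and call the resulting smooth function $\sigma^{(1)}$. On each half-line, $|\psi_k|\le Cl$ within distance $3l$ of a zero. Proposition 5 therefore gives

$$
\begin{aligned}
\|\mathrm D^p\sigma^{(1)}\|^2&\le C\kappa^{1-2p}+Cl^{1-2p}\log(1/l)\le C\kappa^{1-2p},\\
\|\sigma^{(1)}-\operatorname{sign}\psi_k\|_{L_1}&\le C\kappa+Cl\log(1/l)\le C\sqrt\kappa,\\
\int\big(|\psi_k|-\sigma^{(1)}\psi_k\big)&\le C\kappa+Cl^2\log(1/l)\le C\kappa .
\end{aligned}
$$

Second, to account for the jump of $\mathrm D^{p-1}f$, we fill the gap $[-\kappa,\kappa]$ with

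$$
\sigma^{(2)}(x)=(1-w)\operatorname{sign}(a_{k,p-1})\,(1-|x/\kappa|^p)_+^p\ \in H^p(\mathbb R).
$$

Third, we add a smooth function $\sigma^{(3)}$ supported in $(R,R+1)$, chosen so that $\sigma_k=\sigma^{(1)}+\sigma^{(2)}+\sigma^{(3)}$ has the same moments of orders $0,\dots,r-1$ as $\operatorname{sign}\psi_k$. Using fixed bumps that are biorthogonal to the monomials, we have $\|\sigma^{(3)}\|_{C^p}\le C\sqrt\kappa$.

The $r$-fold primitive of $\sigma_k-\operatorname{sign}\psi_k$ then has compact support and is bounded by $C\sqrt\kappa$. By item 2 of Proposition 5, $\sigma_k=(-1)^r\mathrm D^r\zeta_k$ for some $\zeta_k\in H^q$ supported in $[-R,R+1]$. Altogether,

$$
\int\big(|\psi_k|-\sigma_k\psi_k\big)\le C\kappa,\qquad\|\mathrm D^p\sigma_k\|^2\le C\kappa^{1-2p},\qquad\|\zeta_k-z_k^{(r)}\|^2\le C\kappa.\tag{23}
$$

**Assembly**

For large $M$, the zones $x_k+\Lambda[-R,R+1]$ are disjoint and contained in $(0,1)$. Write $t_k=(x-x_k)/\Lambda$. Choose $f_2\in H^q$ with $\mathrm D^pf_2=\mathrm D^pg+\sum_kz_k(t_k)$, and set $f_1=f-f_2$ and $\zeta=\Lambda^r\sum_k\zeta_k(t_k)$. Then

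$$
\mathrm D^pf_1=\sum_k\big(a_{k,p-1}\delta_{x_k}+\psi_k(t_k)\big),\qquad\eta_0=\sum_k\sigma_k(t_k).
$$

Using (23), $\Lambda\kappa=w$, and $\lambda_2=\lambda_1\Lambda^{2r}$, we find

$$
\begin{aligned}
\lambda_1S&\le C\lambda_1w,\\
\lambda_1^2\|\mathrm D^p\eta_0\|^2&\le C\lambda_1^2w^{1-2p}=C\lambda_1w,\\
\lambda_2^{-1}\|\lambda_1\zeta-\lambda_2\mathrm D^qf_2\|^2&\le2\lambda_2A^2+C\lambda_1w.
\end{aligned}
$$

By (22), condition (13) holds.

**Choice of the Weight**

Set $\omega=1$ outside the zones. Where $|x-x_k|\le w$, let $\omega$ be $\max\{w,(|x-x_k|/w)^p\}$ rounded down to a power of two. On the rest of the zones, set $\omega=\kappa$. Then $w/2\le\omega\le1-|\eta_0|$, and $\omega$ has $O(\log M)$ pieces. Since $p\alpha>1$,

$$
\int_0^1\omega^{-\alpha}\le1+Cw^{1+1/p-\alpha}+C\Lambda(\Lambda/w)^\alpha .
$$

The exponent $1+1/p-\alpha=1-1/(p(2p-1))$ is nonnegative, so the first two terms are at most $CT\ell$. For the third, (9) and (22) give

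$$
\big(\Lambda(\Lambda/w)^\alpha\big)^{p-1/2}=\frac{\Lambda^{p+1/2}}w\le\frac{T^{p+1/2}\varepsilon}w=(T\ell)^{p-1/2}.
$$

Thus, (12) holds. Proposition 4 yields $\mathcal R(f,\lambda)\le CM^{\theta-1}$ uniformly over $\mathcal F$.

**Signals without Kinks**

Let $f\in\mathcal F_0$. We now take $T=M^{1/(2q+1)}$, $h=1/T$, $\lambda_2=\tau^2=h^{2q}$, and $\lambda_1=\tau h^{p-1/2}$. Then $T\ell\ge1$ and $\omega_0:=\tau^2/\lambda_1=h^{r+1/2}$.

Choose $\varsigma>p-1/2$ so close to $p-1/2$ that $(r+\frac12)(\alpha-1/\varsigma)\le1$. The function $(1-|x/\gamma|^\varsigma)_+^p$ belongs to $H^p$. For a small constant $\gamma$, its moments of orders $0,\dots,r-1$ can be canceled by adding a smooth function that is supported in $(1,2)$ and bounded by $1/2$. Call the sum $\sigma$, and set

$$
f_2=g,\qquad f_1=f-g,\qquad\eta_0=(1-\omega_0)\sum_k\operatorname{sign}(a_{k,p-1})\,\sigma\big((\cdot-x_k)/h\big).
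$$

Then $\eta_0=(-1)^r\mathrm D^r\zeta$ for a compactly supported $\zeta\in H^q$. We have $S\le C\omega_0$, $\|\mathrm D^p\eta_0\|^2\le Ch^{1-2p}$, and $\|\zeta\|^2\le Ch^{2r+1}$, which gives (13).

Where $|x-x_k|\le\gamma h$, let $\omega$ be $\max\{\omega_0,(|x-x_k|/(\gamma h))^\varsigma\}$ rounded down to a power of two. Elsewhere, let $\omega=1/2$. This weight has $O(\log M)$ pieces and satisfies $\omega_0/2\le\omega\le1-|\eta_0|$. Moreover,

$$
\int_0^1\omega^{-\alpha}\le C+Ch\,\omega_0^{1/\varsigma-\alpha}\le C.
$$

Hence (12) holds, and Proposition 4 gives $\mathcal R(f,\lambda)\le CM^{-2q/(2q+1)}$. ∎
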